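# Near-Interpolating ReLU Networks under Power-Law Spectra: Exact Norm Growth and a Vanishing Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest norm with which a two-layer ReLU network of unrestricted width fits $n$ noisy samples to a training error $\tau$ below the noise variance $\sigma^2$. The inputs are Gaussian, with covariance eigenvalues $j^{-\alpha}$ for some $\alpha>1$. For linear regressors, Wang, Sonthalia and Hu proved that the squared norm is $\Omega(n^\alpha)$ and that fitting the noise costs test error. They observed a similar trade-off in networks and asked whether it can be proved. We show that minimum norm networks obey a different law. Their norm is
$$(1+o(1))\,C_\alpha\,(\sigma-\sqrt\tau)\,\sqrt n\,(\log n)^{\frac\alpha2-\frac1{2\alpha}+\frac14},$$
where $C_\alpha$ is given by a variational formula. The trade-off also disappears. For every $\alpha>1$ and every $\tau\in[0,\sigma^2)$, all near-interpolators of asymptotically minimal norm converge to the target in $L^1$, and their clipped test error tends to $\sigma^2$. This includes exact interpolators. It follows from a uniform bound that involves only the norm and the training error.

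## 1 INTRODUCTION

A *near-interpolator* is a predictor whose training error is below the noise variance. Wang, Sonthalia and Hu (2024) analyzed linear near-interpolators on data whose spectrum decays as $j^{-\alpha}$. They found that $\alpha$ controls both the growth of the norm and the price in test error. Their experiments showed the same pattern for ReLU networks, and they left its proof open. This leads to our question: *what does it cost a network, in norm and in test error, to fit noise on power-law data?*

**Our results.** We answer both parts for two-layer networks, with the norm that weight decay penalizes. Theorem 1.4 gives the minimal norm, including the leading constant. Theorem 1.5 is a generalization bound valid for all near-interpolators at once. Together they show that overfitting at minimal norm is benign (Corollary 1.6).

**Implications.** On the same data, even with a linear target, the minimum norm linear regressor is inconsistent while the minimum norm network is consistent. Rapid norm growth is therefore not forced by the spectrum. For networks, $\alpha$ moves from the exponent of $n$ to the exponent of $\log n$. Uniform convergence over a norm ball also suffices to explain why these near-interpolators generalize.

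### 1.1 Related works

**Near interpolation.** Ghosh and Belkin (2022) bound the test error of linear near-interpolators from below. Wang et al. (2024) compute it for ridge regression under power-law spectra. At $\tau=0$, such spectra give tempered overfitting (Mallinar et al., 2022), rather than the benign overfitting of Bartlett et al. (2020).

**Minimum norm networks.** In one dimension, minimum norm ReLU interpolation of noisy data is tempered in $L^1$ and catastrophic in $L^2$ (Joshi et al., 2024). For classification with a constant target, Kornowski et al. (2023) prove benign overfitting when the dimension is at least of order $n^2\log n$. Li et al. (2026) treat noiseless interpolation in fixed dimension. Our results allow a single input distribution that does not change with $n$.

**General norms.** Koehler et al. (2021), Wang, Donhauser and Yang (2022), and Kur and Pathak (2026) study minimum norm interpolation with Gaussian features. Barzilai and Shamir (2026) allow independent sub-Gaussian features, and show that benign overfitting for the $\ell_1$ norm can fail without Gaussianity. A network solves an $\ell_1$ problem over a continuum of dependent, non-Gaussian features, so these results do not apply to it.

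### 1.2 Notations

**Assumption 1.1 (Power-law data).** Fix $\alpha>1$ and $\sigma>0$. The dimension $p$ satisfies $n\le p\le\infty$. The input has coordinates $X_j=j^{-\alpha/2}Z_j$, where the $Z_j$ are independent standard Gaussians. The samples $x_i$ are independent copies of $X$, and
$$y_i=f^\star(x_i)+\sigma g_i,$$
where the $g_i$ are standard Gaussians, independent of each other and of the inputs. The target $f^\star$ is a network with $\|f^\star\|=o(\sqrt n)$.

Here a *network* is a finite sum $f(x)=\sum_k a_k(w_k\cdot x+b_k)_+$. Its norm is
$$\|f\|=\inf\sum_k|a_k|\sqrt{|w_k|^2+b_k^2}=\inf\tfrac12\sum_k\big(a_k^2+|w_k|^2+b_k^2\big),$$
with infima over all representations of $f$. Since $t=t_+-(-t)_+$, the linear targets of Wang et al. (2024) are included.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the population $L^1,L^2$ norms. The empirical inner product and norm, normalized by $1/n$, are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Let $\mathcal E_{\tt train}(f)=\|f-y\|_n^2$ and $\mathcal E_{\tt test}(f)=\sigma^2+\|f-f^\star\|_2^2$. The function $f$ clipped to $[-M,M]$ is $[f]_M$.

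Let $z_i$ be the whitened version of $x_i$. If $w\cdot X=u\cdot Z$, then $|w|=|u|_\alpha:=(\sum_j j^\alpha u_j^2)^{1/2}$. Put $\mathcal B(R)=\{u:|u|_\alpha\le R\}$ and
$$L=\log n,\qquad T=L^{\frac{\alpha+1}2},\qquad q=T^{2/\alpha},\qquad \gamma=\frac{\alpha-1}{2\alpha},\qquad \kappa=\frac\alpha2-\frac1{2\alpha}+\frac14 .$$
Thus $T^{1/\alpha-1}L^{-1/4}=L^{-\kappa}$.

A quantity is *polylog* if it is $O(L^C)$ for some $C$, and *negligible* if it is $O(L^{-C})$ for every $C$. Constants may depend on all fixed parameters, except that in a factor $1\pm C\delta$ the constant depends only on $\alpha$. "W.h.p." means with probability tending to one.

### 1.3 Our contributions

**Definition 1.2.** A network $f$ is a *$\tau$-near-interpolator* if $\mathcal E_{\tt train}(f)\le\tau$. We denote by $\hat f_\tau$ any one of minimum norm.

The vectors of values that unit-norm neurons take on the sample form a compact set. By Carathéodory's theorem, the minimum is attained whenever a near-interpolator exists. For the same reason, any mixture of neurons can be replaced on the sample by a finite network of no larger norm.

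**Definition 1.3 (The constant).** For $\nu=r/(1-r)^2$ with $r\in[0,1)$, let $H(\nu)$ be the entropy of the geometric law $((1-r)r^k)_{k\ge0}$. Set
$$\Lambda_\alpha=\inf\Big\{\Big(\int_0^\infty t^\alpha\nu(t)\,dt\Big)^{\gamma}\Big(\int_0^\infty\nu(t)\,dt\Big)^{1/4}:\ \nu\ge0,\ \int_0^\infty H(\nu(t))\,dt\ge1\Big\}.$$
Let $\mathcal G$ be the centered Gaussian process on $\ell_2$ with covariance $\frac1\pi\int_1^\infty e^{-t^2|v-v'|^2/2}t^{-4}dt$. Put $\theta(\mathcal A)=\mathbb E\sup_{\mathcal A}\mathcal G$ and $\theta_\alpha=\sup_{R>0}R^{-1/\alpha}\theta(\mathcal B(R))$. Finally, let
$$C_\alpha=\frac{(2\pi)^{1/4}\sqrt\alpha}{(\alpha-1)^\gamma}\cdot\frac{\Lambda_\alpha}{\theta_\alpha},\qquad b_n=C_\alpha\sqrt n\,(\log n)^\kappa .$$

We check in Appendix A that $0<C_\alpha<\infty$. All results below are under Assumption 1.1.

**Theorem 1.4 (Exact norm growth).** *For every $\tau\in[0,\sigma^2)$, we have $\|\hat f_\tau\|/b_n\to\sigma-\sqrt\tau$ in probability.*

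**Theorem 1.5 (Norm-based generalization bound).** *Let*
$$\Delta(f)=\sqrt{\mathcal E_{\tt train}(f)}+\|f\|/b_n-\sigma .$$
*There is an absolute constant $C$ such that, for every $\delta>0$, w.h.p. all networks with $\mathcal E_{\tt train}(f)\le\sigma^2$ satisfy $\Delta(f)\ge-\delta$ and*
$$\|f-f^\star\|_1\le C\big(\sigma^{2/3}\Delta(f)_+^{1/3}+\Delta(f)_+\big)+\delta .$$

**Corollary 1.6 (The trade-off vanishes).** *Let $\tau\in[0,\sigma^2)$, and let $f_n$ be $\tau$-near-interpolators with $\|f_n\|/\|\hat f_\tau\|\to1$ in probability. Then $\|f_n-f^\star\|_1\to0$ in probability. If $f^\star(X)^2$ is uniformly integrable in $n$, then there are levels $M_n\to\infty$ with $\mathcal E_{\tt test}([f_n]_{M_n})\to\sigma^2$ in probability.*

The integrability condition holds whenever $\|f^\star\|$ is bounded.

### 1.4 Organization

Section 2 collects tools. Sections 3 and 4 derive the theorems from two matching estimates, Propositions 3.1 and 4.1, which are proved in Appendices A and B. Sections 5 and 6 discuss techniques and limitations.

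## 2 PRIMER ON GAUSSIAN PROCESSES AND HIGH FREQUENCIES

We use the following standard results. Where no source is given, see Boucheron et al. (2013) or Ledoux and Talagrand (1991).

**(T1) Comparison.** The expected supremum of a centered Gaussian process increases with its increments (Sudakov–Fernique). If the mean squared increments of two centered Gaussian vectors in $\mathbb R^N$ differ by at most $\epsilon$, their expected maxima differ by at most $\sqrt{\epsilon\log N}$ (Chatterjee, 2005).

**(T2) Unions.** If $F_1,\dots,F_N$ are suprema of Gaussian processes with variances at most $s^2$, then $\mathbb E\max_kF_k\le\max_k\mathbb EF_k+s\sqrt{2\log N}$.

**(T3) Chaining.** Suppose the $L^2$ increments of a centered Gaussian process are bounded by a metric with covering numbers $N(\cdot)$. Its expected oscillation over distances at most $\epsilon$ is then at most $C\int_0^\epsilon\sqrt{\log N(s)}\,ds$. For $\mathcal B(R)$ in the Euclidean metric, the classical ellipsoid estimate is $\log N(s)\le C(R/s)^{2/\alpha}$.

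**(T4) Contraction.** Let the $\epsilon_i$ be independent signs or standard Gaussians, let the $\ell_i$ be 1-Lipschitz, and let $A$ be any functional. Then (Meir and Zhang, 2003)
$$\mathbb E\sup_h\Big[A(h)+\sum_i\epsilon_i\ell_i(h_i)\Big]\le\mathbb E\sup_h\Big[A(h)+\sum_i\epsilon_ih_i\Big].$$

**(T5) Efron–Stein.** If $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. For independent centered processes $(k_{i,h})_h$, we have $\operatorname{Var}(\sup_h\sum_ik_{i,h})\le2\,\mathbb E\sup_h\sum_ik_{i,h}^2$.

**The Gaussian kernel.** Let $r=e^{-\vartheta}\in(0,1)$ and $\nu=r/(1-r)^2$. With $\mathrm{He}_k$ the orthonormal Hermite polynomials, put
$$e_k(\omega)=(1-r^2)^{1/4}r^{k/2}\,\mathrm{He}_k\big(\omega\sqrt{1/r-r}\big)\,e^{-(1-r)\omega^2/2}.$$
These functions are orthogonal in $L^2(\mathcal N(0,\nu))$, with squared norms $(1-r)r^k$. For $0<s<1/r$, Mehler's formula gives
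$$\sum_ke_k(\omega)e_k(\omega')=e^{-(\omega-\omega')^2/2},\qquad \sum_ks^ke_k(\omega)^2=\sqrt{\frac{1-r^2}{1-r^2s^2}}\,\exp\frac{\omega^2(1-r)(s-1)}{1+rs}.\tag{1}$$
Differentiation gives $H'(\nu)=\vartheta\tanh(\vartheta/2)$. So $H$ is increasing and concave, and
$$H^*(\varrho):=\sup_{\nu\ge0}\,[H(\nu)-\varrho\nu]=-\log(1-e^{-\vartheta})+\frac{\vartheta}{e^{2\vartheta}-1}\qquad\text{when }\varrho=\vartheta\tanh(\vartheta/2).\tag{2}$$
Here $\varrho\le\vartheta\le\varrho+2$. The function $H^*$ is decreasing. It is $O(\log(1/\varrho))$ at zero and $O(e^{-\varrho})$ at infinity.

**The high-pass ReLU.** Given a small $\delta>0$, fix a smooth even $\chi:\mathbb R\to[0,1]$ that vanishes for $|t|\le1$ and equals one for $|t|\ge1+\delta$. Define
$$\psi(y)=\int e^{ity}\mu(dt),\qquad \mu(dt)=-\frac{\chi(t)}{2\pi t^2}\,dt .$$
The measure $\mu$ has total variation below one. Since $|y|=\frac1\pi\int(1-\cos ty)t^{-2}dt$,
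$$y_+-\psi(y)=\frac y2-\psi(0)+\frac1{2\pi}\int(1-\chi(t))\frac{1-\cos ty}{t^2}\,dt.\tag{3}$$
Thus $\psi''$ is a Dirac mass minus a Schwartz function. Since $\psi$ vanishes at infinity, $\psi$ and $\psi'$ are bounded and decay faster than any power.

Let $\Gamma(v,v')=\mathbb E\int\psi(y+v\cdot Z)\psi(y+v'\cdot Z)\,dy$. By Parseval's identity, the squared increments of this covariance are $D_\chi(|v-v'|^2)$, where
$$D_\chi(s)=\frac2\pi\int_0^\infty\chi(t)^2(1-e^{-st^2/2})\,t^{-4}dt .$$
Replacing $\chi$ by $\mathbf 1_{t\ge1}$ gives a function $D$, which describes the increments of $\mathcal G$. Both functions are concave, and
$$(1+\delta)^{-3}D\le D_\chi\le D.\tag{4}$$

## 3 INTERPOLATION-GENERALIZATION TRADE-OFF

Fix a large constant $C_0$, and let $\mathcal F$ be the class of networks with $\|h\|\le b_n$ and $\|h\|_2\le L^{C_0}$. The first key estimate limits how well such networks correlate with noise.

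**Proposition 3.1 (Localized Gaussian complexity).** *For every $C_0$, we have $\limsup_n\mathbb E\sup_{h\in\mathcal F}\langle g,h\rangle_n\le1$.*

The proof is in Appendix A. The next lemma places near-interpolators in a multiple of $\mathcal F$.

**Lemma 3.2.** *W.h.p., every network satisfies $\|h\|_2^2\le2\|h\|_n^2+L^C\|h\|^2/n$.*

*Proof.* Consider a class bounded by $M$, with worst-case Rademacher complexity $\mathfrak R$. Theorem 1 of Srebro et al. (2010), for the square loss, gives
$$\|h\|_2^2\le2\|h\|_n^2+C(L^3\mathfrak R^2+M^2L/n)$$
on the whole class, with probability at least $1-1/n$. Apply this to $\{\|h\|\le1\}$, with $X$ conditioned on $|X|\le L$. Then $M\le2L$, and $\mathfrak R\le CL/\sqrt n$ by (T4). Since $\Pr(|X|>L)\le e^{-cL^2}$, w.h.p. no sample is affected by the conditioning, and the omitted part of $\|h\|_2^2$ is $o(1/n)$. ∎

The main idea of this section is that the training points whose noise happens to be small act as a validation set. For $\eta\in(0,1]$, let $I_\eta=\{i:|g_i|\le\eta\}$ and $t_\eta=\frac12\mathbb E[\,|g_1|\mid|g_1|\le\eta\,]$. Set $I_0=\emptyset$.

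**Lemma 3.3.** *For fixed $\eta\in[0,1]$ and $\delta>0$, w.h.p.*
$$\Psi:=\sup_{h\in\mathcal F}\frac1n\Big[\sum_{i\notin I_\eta}g_ih(x_i)+t_\eta\sum_{i\in I_\eta}\big(\|h\|_1-|h(x_i)|\big)\Big]\le1+\delta .$$

*Proof.* Condition on $I_\eta$ and on the samples outside it. The first sum becomes a fixed functional $A(h)$, while the $x_i$ with $i\in I_\eta$ remain independent copies of $X$. Symmetrize with a ghost sample, giving half of $A$ to each sample, and apply (T4). This yields
$$\mathbb E\Psi\le\frac1n\,\mathbb E\sup_h\Big[A(h)+2t_\eta\sum_{i\in I_\eta}\operatorname{sign}(g_i)h(x_i)\Big].$$
For $i\in I_\eta$, the conditional mean of $g_i$ given its sign is $2t_\eta\operatorname{sign}(g_i)$. Jensen's inequality and Proposition 3.1 therefore give $\mathbb E\Psi\le1+o(1)$.

Write $\Psi=\sup_h\frac1n\sum_ik_h(x_i,g_i)$. Each $k_h$ is centered and bounded by $Cb_n(1+|g|)(1+|x|)$. Outside an event of probability $e^{-cL^2}$, all $|g_i|$ and $|x_i|$ are at most $L$. In that case
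$$\|k_h\|_n^2\le\sqrt n\,L^C\Big(\|h\|_1+\frac1n\sum_i|h(x_i)|\Big).$$
By symmetrization and (T4), the expected supremum of the bracket is at most $2L^{C_0}+Cb_n/\sqrt n$. Hence (T5) gives $\operatorname{Var}\Psi\le L^C/\sqrt n$, and Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 1.5.* Fix a small $\delta>0$. Work on the events of Lemma 3.2 and of Lemma 3.3, the latter for $\eta=0$ and for the finitely many dyadic $\eta\in[\frac14(\delta/\sigma)^{1/3},1]$. We may also assume that $\|g\|_n=1+o(1)$ and that $|I_\eta|/n\asymp\eta$, with absolute constants.

Let $\tau=\mathcal E_{\tt train}(f)\le\sigma^2$, $h=f-f^\star$ and $\rho=\|f\|/b_n+\delta$. Then $\|h\|\le\rho b_n$ and $\|h\|_n\le3\sigma$. By Lemma 3.2, $h/\rho\in\mathcal F$ if $C_0$ is large enough. Since $\|h-\sigma g\|_n=\sqrt\tau$, Cauchy–Schwarz and the case $\eta=0$ give
$$\sigma-\sqrt\tau-\delta/2\le\langle g,h\rangle_n\le(1+\delta)\rho .$$
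Put $\Delta'=(1+\delta)\rho+\sqrt\tau-\sigma+\delta$. Then
$$\delta/2\le\Delta'\le(1+\delta)\Delta(f)+(\sigma+3)\delta.\tag{5}$$
Expanding the square also gives
$$\|h-(\sigma-\sqrt\tau)g\|_n^2=\tau+\tau\|g\|_n^2+2\sqrt\tau\big(\langle g,h\rangle_n-\sigma\|g\|_n^2\big)\le2\sigma\Delta'.$$
Consequently $\frac1n\sum_{i\in I_\eta}|h(x_i)|\le C(\sigma\eta^2+\sqrt{\sigma\Delta'\eta})$. Lemma 3.3, applied to $h/\rho$, yields
$$\frac{t_\eta|I_\eta|}n\|h\|_1\le(1+\delta)\rho-\langle g,h\rangle_n+\frac{2\eta}n\sum_{i\in I_\eta}|h(x_i)|\le\Delta'+C\eta\big(\sigma\eta^2+\sqrt{\sigma\Delta'\eta}\big).$$
Since $t_\eta\asymp\eta$, we obtain $\|h\|_1\le C(\Delta'/\eta^2+\sigma\eta)$ with an absolute $C$. Choose $\eta$ within a factor two of $\min\{1,(\Delta'/\sigma)^{1/3}\}$. Both claims now follow from (5), because $\delta$ was arbitrary. ∎

## 4 EXACT NORM GROWTH

The second key estimate says that the bound of Proposition 3.1 can be met by a network that fits the noise exactly. It is proved in Appendix B.

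**Proposition 4.1 (Fitting pure noise).** *For every $\delta>0$, w.h.p. there is a network $h$ with $\|h\|\le(1+\delta)b_n$ and $h(x_i)=g_i$ for all $i$.*

*Proof of Theorem 1.4.* The network $f^\star+(\sigma-\sqrt\tau/\|g\|_n)h$ has training error $\tau$, which gives the upper bound. The lower bound is the inequality $\Delta(f)\ge-\delta$ in Theorem 1.5. ∎

*Proof of Corollary 1.6.* Theorem 1.4 gives $\Delta(f_n)_+\to0$, so Theorem 1.5 gives convergence in $L^1$. Moreover,
$$\|[f_n]_M-f^\star\|_2\le\sqrt{2M\|f_n-f^\star\|_1}+\|[f^\star]_M-f^\star\|_2 .$$
Let $M\to\infty$ sufficiently slowly. ∎

**Remark 4.2 (Arbitrary targets).** If $p=\infty$ and $\tau>0$, then Theorem 1.4 and Corollary 1.6 hold for every fixed $f^\star\in L^2$. Networks are dense in $L^2$, so $f^\star$ is a limit of networks of norm $o(\sqrt n)$. Replacing the target by these changes $\sqrt{\mathcal E_{\tt train}}$ by $o(1)$ in probability, uniformly in $f$.

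### 4.1 Where the exponent comes from

The following informal account is a guide to the appendices.

Split a unit neuron at frequency $\Omega$. For $\Omega$ below a threshold of order $T$, the low-pass parts of all neurons lie close to a space of dimension far below $n$. A function of moderate $L^2$ norm cannot use that space to fit noise.

The high-pass part has height $1/\Omega$. For the best neurons, it lives on a slab of probability about $L^{-1/2}$. Choosing the neuron after seeing the noise gains a factor $\Omega^{1/\alpha}$, the square root of the metric entropy of $\mathcal B(\Omega)$. The best normalized correlation with noise is therefore of order
$$T^{-1}\cdot L^{-1/4}\cdot T^{1/\alpha}=L^{-\kappa}.$$

In our construction, each neuron spends a fraction $1-1/\alpha$ of its squared norm on a random direction in the first $O(L)$ coordinates. It spends the rest on a direction fitted to the noise, in $O(L^{1+1/\alpha})$ further coordinates.

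## 5 ADDITIONAL RELATED WORKS AND NOVELTY OF OUR WORK

*Complexity of norm balls.* The norm $\|f\|$ and its Rademacher complexity go back to Neyshabur et al. (2015) and Bach (2017). Their bounds give $\|\hat f_\tau\|=\Omega(\sqrt n)$, which misses an unbounded factor and says nothing about test error. Logarithmic corrections to $n^{-1/2}$ are familiar from the entropy of convex hulls (Carl et al., 1999). Siegel and Xu (2024) obtain sharp orders for ReLU balls in fixed dimension. Our generalization argument needs the exact constant.

*Kernels on power-law data.* Wortsman and Loureiro (2025) analyze inner-product kernels on such inputs. A kernel has fixed features, whereas the factor $\Omega^{1/\alpha}$ above comes from optimizing the first layer.

*Borrowed ideas.* Matching a sharp norm estimate with a sharp uniform bound, after removing a low-dimensional part, is the strategy of Koehler et al. (2021). They use the Gaussian minimax theorem, which is unavailable here, and Lemma 3.3 takes its place. Expansion (1) is classical (Rasmussen and Williams, 2006). The tensorization in Appendix B.1 is in the spirit of Guerra and Toninelli (2002). Gibbs weights and leave-one-out expansions are standard in the cavity method.

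To our knowledge, Theorems 1.4 and 1.5 are new, as are the argument of Lemma 3.3 and the construction in Appendix B.

## 6 DISCUSSION AND LIMITATIONS

*Clipping.* For $\alpha>2$, clipping cannot be removed from Corollary 1.6. Let $t=\max_ix_{i,1}$ and add the neuron $\sqrt nL^{\kappa/2}(X_1-t)_+$. It vanishes on the sample and has norm $o(b_n)$, because $\kappa>1$. Its squared $L^2$ norm is of order $L^{\kappa-1}$ in probability. We do not know whether the exact minimizer is consistent in $L^2$ without clipping.

*Early stopping.* The experiments of Wang et al. (2024) use early-stopped networks. The lower bound in Theorem 1.4 and all of Theorem 1.5 apply to any two-layer network, however it was trained. We do not claim that a gradient method approaches the minimal norm.

*Finite samples.* The log-log slope of $b_n^2$ is $1+2\kappa/\log n$, which increases with $\alpha$. An exponent fitted at moderate $n$ may therefore depend visibly on $\alpha$.

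**Limitations.** We assume Gaussian inputs and noise, treat one hidden layer, and give no rates of convergence.

# Appendix

## A Proof of Proposition 3.1: the localized Gaussian complexity

Fix a small $\delta$ with $1/\delta\in\mathbb N$. Let $G$ be the isonormal Gaussian process on $L^2$, so that $\mathbb E\,G(\phi)G(\phi')=\mathbb E[\phi\phi']$. Fix a polylog integer $m_1\ge L^2$ with $(m_1^{1-\alpha}L)^{1/2}\le L^{-\kappa-1}$.

### A.1 High-pass neurons

**Lemma A.1.** *Let $R\ge1$ and $\rho\ge0$. Consider the process $G(\psi(\omega\cdot Z+b))$ over $\omega\in\mathcal B(R)$ with $|\omega|\ge\rho$ and $|b|\le R$. Up to a factor $C(1+\rho)^{-1/2}$:*

1. *its standard deviations are at most $1$;*
2. *the expected supremum of its absolute value is at most $R^{1/\alpha}$;*
3. *its expected oscillation over Euclidean distances at most $\epsilon\le1$ is at most $R^{1/\alpha}\epsilon^{1-1/\alpha}$.*

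*Proof.* Let $W$ be a standard Gaussian. The function $(1+w^2)e^{-w^2/2}$ is bounded, and $\psi,\psi'$ are bounded and square integrable. Hence, for all $b$ and all $s\ge0$,
$$\mathbb E\big[(\psi^2+\psi'^2)(sW+b)\,(1+W^2)\big]\le C/(1+s).$$
This proves the first claim.

Now take two parameters at distance $d\le1$, and differentiate along the segment joining them. On that segment $|\omega|\ge\rho-1$. Conditioning on $\omega\cdot Z$ and using the display bounds the $L^2$ increment by $C(1+\rho)^{-1/2}d$. So all increments are at most $C(1+\rho)^{-1/2}\min(1,d)$. Apply (T3), noting that $\int_0^\epsilon(R/s)^{1/\alpha}ds$ converges because $\alpha>1$. ∎

Since $D(s)\le C\min(1,s)$, the same integral shows that $\theta_\alpha<\infty$. Clearly $\theta_\alpha>0$.

### A.2 Low frequencies span fewer than $n$ dimensions

**Lemma A.2.** *Let $\varrho:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $Y>0$ satisfy $Y+\int_0^\infty H^*(\varrho(t))\,dt<1$. Put $\varrho_j=\min\{\varrho(j/L),\sqrt L\}$. There are $c>0$ and a space $V$ of functions of $Z_1,\dots,Z_{m_1}$, with $\dim V\le2n^{1-c}$, such that*
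$$\operatorname{dist}_{L^2}(\cos(\omega\cdot Z+b),V)\le e^{-cL^{1/4}}$$
*for large $n$, all $b$, and all $\omega\in\mathbb R^{m_1}$ with $\sum_j\varrho_j\omega_j^2\le YL$.*

*Proof.* Define $\vartheta_j$ by $\vartheta_j\tanh(\vartheta_j/2)=\varrho_j$, and use (1) in coordinate $j$ with $r_j=e^{-\vartheta_j}$. The functions $e^{i\omega\cdot Z}$ have the same inner products as the sequences $(\prod_je_{k_j}(\omega_j))_k$. These sequences span $\ell_2$, by the orthogonality of the $e_k$. So there is an orthonormal system $(\Phi_k)$ in complex $L^2$ with
$$e^{i\omega\cdot Z}=\sum_k\Big(\prod_je_{k_j}(\omega_j)\Big)\Phi_k .$$

Write $Y+\int H^*(\varrho)=1-4c$ and $\iota(k)=\sum_j[\vartheta_jk_j-\log(1-r_j)]$. Since $\sum_ke^{-\iota(k)}=1$, at most $n^{1-c}$ indices have $\iota(k)\le(1-c)L$. Let $V$ be spanned by the real and imaginary parts of the corresponding $\Phi_k$. The squared distance is then at most $\Pr(\iota(k)>(1-c)L)$, where the $k_j$ are independent with laws $e_\cdot(\omega_j)^2$.

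Take $\lambda=L^{-3/4}$, so that $\max_j\lambda\vartheta_j\to0$. By (1),
$$\log\mathbb Ee^{\lambda\vartheta_jk_j}\le\frac{\lambda\vartheta_j}{e^{2(1-\lambda)\vartheta_j}-1}+\lambda e^{\lambda\vartheta_j}\varrho_j\omega_j^2 .$$
Also $(e^{2\vartheta}-1)/(e^{2(1-\lambda)\vartheta}-1)\le e^{2\lambda\vartheta}/(1-\lambda)$. With (2), this gives
$$\log\mathbb Ee^{\lambda\iota}\le(1+o(1))\,\lambda\sum_j\big[H^*(\varrho_j)+\varrho_j\omega_j^2\big]\le(1-3c)\lambda L .$$
The last step uses $\sum_jH^*(\varrho_j)\le L\int H^*(\varrho)+m_1H^*(\sqrt L)$. Markov's inequality completes the proof. ∎

Fix $\beta\in(0,1)$ with $\beta(3-2/\alpha)>1$. By dominated convergence, we can fix $A_0$ so large that the weight $\varrho^0(t)=A_0\min\{t^\alpha,t^{\alpha(1-\beta)}\}$ has $\int H^*(\varrho^0)\le\frac14$.

**Lemma A.3.** *We have $0<\Lambda_\alpha<\infty$. If $E,N>0$ and $E^\gamma N^{1/4}<\Lambda_\alpha$, then there are $A,B>0$ with*
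$$AE+BN+\int_0^\infty H^*(At^\alpha+B)\,dt<1 .$$

*Proof.* Finiteness is clear. Suppose $\int H(\nu)\ge1$, and write $E_\nu=\int t^\alpha\nu$ and $N_\nu=\int\nu$. Then $\int\varrho^0\nu\ge\frac34$. Hence $E_\nu\ge c$ and, by Hölder's inequality, $E_\nu^{1-\beta}N_\nu^\beta\ge c$. Our choice of $\beta$ gives $\gamma\ge(1-\beta)/(4\beta)$, so $E_\nu^\gamma N_\nu^{1/4}\ge c'>0$.

For the second claim, let $\mathfrak s(E,N)=\sup\{\int H(\nu):E_\nu\le E,\ N_\nu\le N\}$. This function is concave and nondecreasing. It is finite, being at most $E+\int H^*(t^\alpha)\,dt$.

Replacing $\nu(t)$ by $\nu(t/\rho)$ multiplies $\int H(\nu)$, $N_\nu$ and $E_\nu$ by $\rho$, $\rho$ and $\rho^{\alpha+1}$. For $\rho$ slightly above one, the definition of $\Lambda_\alpha$ therefore gives $\mathfrak s(E,N)\le1/\rho<1$.

Let $(A,B)$ be a supergradient of $\mathfrak s$ at $(E,N)$. For all bounded, compactly supported $\nu$,
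$$AE+BN+\int\big[H(\nu)-(At^\alpha+B)\nu\big]dt\le\mathfrak s(E,N).$$
Take the supremum over $\nu$, and increase $A,B$ slightly to make them positive. ∎

### A.3 The width of the projected neurons

**Lemma A.4.** *Let $\mathcal D$ be a finite set of neurons $\phi=(u\cdot Z+b)_+$ with $u\in\mathbb R^{m_1}$ and $|u|_\alpha^2+b^2\le1$. Suppose $\log|\mathcal D|$ is polylog. There are $c>0$ and an orthogonal projection $P$ of rank at most $n^{1-c}$ such that, for large $n$,*
$$\mathbb E\max_{\phi\in\mathcal D}|G(\phi-P\phi)|\le(1+C\delta)L^{-\kappa}/C_\alpha .$$

*Proof.* We assign to each neuron a polylog cutoff $\Omega\ge1$. We do so in such a way that Lemma A.2 applies to $\omega=tu$ for all $|t|\le(1+\delta)\Omega$, using one of boundedly many weights $\varrho$. Let $P$ project onto the sum of the resulting spaces and the affine functions of $Z_1,\dots,Z_{m_1}$.

Put $\xi=\Omega^{-1}\psi(\Omega(u\cdot Z+b))$. By (3), $\|(I-P)(\phi-\xi)\|_2$ is negligible. To see this, use Lemma A.2 in the integral for $|t|\ge e^{-cL^{1/4}/2}$, and use $1-\cos y\le y^2$ for smaller $|t|$. By (T2), these remainders contribute negligibly. By (T1), applying $I-P$ can only reduce the width. It therefore suffices to bound $\mathbb E\max|G(\xi)|$.

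We classify the neurons by $\varsigma=L^{\alpha/2}|u|$.

*Neurons with $\varsigma\notin[1/K,K]$.* For dyadic $s$ and $\varsigma\in(s/2,s]$, take $\Omega=c_0T\max(1,s^{-\beta})$. Hölder's inequality gives
$$\sum_j\varrho^0(j/L)u_j^2\le A_0L^{-\alpha}\min(1,\varsigma^{2\beta}).$$
So Lemma A.2 applies with $\varrho^0$ and $Y=\frac12$ if $c_0$ is small. By Lemma A.1, this class contributes at most
$$C\,\Omega^{1/\alpha-1}(\Omega sL^{-\alpha/2})^{-1/2}\le CL^{-\kappa}\min\big\{s^{-1/2},\,s^{(\beta(3-2/\alpha)-1)/2}\big\}.$$
Stop the dyadic decomposition at some $s_0\asymp L^{-C'}$, and use the cutoff of $s_0$ for all $\varsigma\le s_0$. That last class contributes at most $C\Omega^{1/\alpha-1}\le L^{-\kappa-1}$ if $C'$ is large. The other contributions form two geometric series. Fix $K$ so large that the total is at most $\delta L^{-\kappa}$.

*Neurons with $\varsigma\in[1/K,K]$.* Let $m=\lceil\eta q\rceil$, where $\eta>0$ will be chosen last. Split $u=u'+u''$ into the first $m$ coordinates and the rest. A neuron has *type* $(e,s)$ if
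$$e-\delta\le|u'|_\alpha^2\le e,\qquad s/(1+\delta)\le\varsigma\le s,$$
where $e\in\{\delta,2\delta,\dots,1\}$ and $s$ is a power of $1+\delta$. The set of types is finite and does not depend on $\eta$ or $n$.

For each type, define $O$ by $(O^2e)^\gamma(Os)^{1/2}=\Lambda_\alpha$, and take $\Omega=(1+\delta)^{-2}OT$. Lemma A.3 applies to $(E,N)=(1+\delta)^{-2}O^2(e,s^2)$ and gives a weight $\varrho(t)=At^\alpha+B$. Since $T^2=q^\alpha$, we have $|\Omega u''|^2\le\Omega^2m^{-\alpha}\le O^2\eta^{-\alpha}$. Thus, for $|t|\le(1+\delta)\Omega$,
$$\sum_j\varrho_j(tu_j)^2\le(AE+BN)L+4O^2\eta^{-\alpha}\sqrt L .$$
Lemma A.2 therefore applies, with $Y$ slightly above $AE+BN$.

Write $\omega=\Omega u$. Take a maximal $\epsilon$-separated subset of the pairs $(\omega',\Omega b)$ that occur in the type. The vectors $\omega'$ lie in an ellipsoid with semi-axes $\Omega j^{-\alpha/2}$, $j\le m$. For small $\eta$, all these semi-axes exceed $\epsilon$. Comparing volumes bounds the logarithm of the size of the net by
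$$\sum_{j\le m}\log\frac{3\Omega j^{-\alpha/2}}\epsilon+\log\frac{3\Omega}{\epsilon}\le C\eta q\log\frac{C}{\eta\epsilon}.$$

Fix a point of the net, and let $\omega''$ vary in $\mathcal B(R)$ with $R=\Omega\sqrt{1+\delta-e}$. For large $n$ we have $|\omega'|\ge(1+\delta)^{-4}Os\sqrt L$. The variable $\omega'\cdot Z$ is independent of the later coordinates, and its density is at most $(\sqrt{2\pi}|\omega'|)^{-1}$. By (4), the squared increments of $\psi(\omega\cdot Z+\Omega b)$ in $\omega''$ are at most this number times those of $\mathcal G$. So (T1) gives
$$\mathbb E\sup_{\omega''}G(\xi)\le\frac{\theta_\alpha R^{1/\alpha}}{\Omega\,(\sqrt{2\pi}|\omega'|)^{1/2}}\le(1+C\delta)\frac{\theta_\alpha L^{-\kappa}}{(2\pi)^{1/4}\Lambda_\alpha}\,e^\gamma(1+\delta-e)^{\frac1{2\alpha}} .$$
The maximum of $x^\gamma(1-x)^{1/(2\alpha)}$ on $[0,1]$ is $(\alpha-1)^\gamma/\sqrt\alpha$. The right side is therefore at most $(1+C\delta)L^{-\kappa}/C_\alpha$.

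Two errors remain. By Lemma A.1, moving each neuron to the net costs at most $C\epsilon^{1-1/\alpha}L^{-\kappa}$. By Lemma A.1 and (T2), maximizing over net points, signs and types costs at most
$$C\,T^{-1}L^{-1/4}\sqrt{\eta q\log\tfrac C{\eta\epsilon}}=CL^{-\kappa}\sqrt{\eta\log\tfrac C{\eta\epsilon}} .$$
These constants do not depend on $\epsilon$ or $\eta$. Choose $\epsilon$, and then $\eta$, so that both errors are below $\delta L^{-\kappa}$. ∎

### A.4 From the population to the sample

Put $\mathbb G_n(h)=n^{-1/2}\sum_ig_ih(x_i)$. We must show that $\mathbb E\sup\mathbb G_n(h)\le(1+C\delta)L^{-\kappa}/C_\alpha$ over $h\in\mathcal F/b_n$. Such $h$ have $\|h\|\le1$ and $\|h\|_2\le L^C/\sqrt n$.

*Step 1: removing the late coordinates.* Split $x=(x',x'')$ after coordinate $m_1$. Let $\mathcal D$ be the set of neurons given by an $n^{-2}$-net of the unit ball of pairs $(w',b)$, so that $\log|\mathcal D|\le Cm_1L$. Let $\hat\Sigma''$ be the sample second-moment matrix of the $x_i''$.

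Condition on the inputs and fix a net point. The process
$$w''\mapsto\mathbb G_n\big((w\cdot x+b)_+-(w'\cdot x'+b)_+\big),\qquad|w''|\le1,$$
has variances at most $\|\hat\Sigma''\|_{\rm op}$. By (T4), its expected absolute supremum is at most $2(\operatorname{tr}\hat\Sigma'')^{1/2}$.

We have $\mathbb E\operatorname{tr}\hat\Sigma''\le Cm_1^{1-\alpha}$. Bounding the fluctuation in Frobenius norm gives $\mathbb E\|\hat\Sigma''\|_{\rm op}\le m_1^{-\alpha}+Cn^{-1/2}$. By (T2), deleting $x''$ changes $\mathbb G_n$ on the unit ball by $O(L^{-\kappa-1})$ in expected supremum.

Apply this twice, the second time with resampled $x_i''$, and use Jensen's inequality. We may then replace $h$ by $\bar h=\mathbb E[h\mid X']$ at cost $O(L^{-\kappa-1})$. Note that $\|\bar h\|_2\le\|h\|_2$.

The function $\bar h$ is a mixture of unit neurons in $x'$, with total weight at most one, because $\mathbb E(|w'|^2+(b+w''\cdot X'')^2)\le|w|^2+b^2$. After rounding to the net, at negligible cost, we may assume that $h$ lies in the convex hull of $\pm\mathcal D$ and that $\|h\|_2\le L^C/\sqrt n$.

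*Step 2: projecting.* Take $P$ from Lemma A.4, and let $(\Phi_l)$ be an orthonormal basis of its range. Define
$$\mathcal X=\Big\{x:\ 1+|x|^2+\sum_l\Phi_l(x)^2\le n^{1-c/2}\Big\}.$$
By Markov's inequality, $\Pr(X\notin\mathcal X)\le Cn^{-c/2}$. Decompose
$$h=\mathbf 1_{\mathcal X}Ph+\mathbf 1_{\mathcal X^c}h+\mathbf 1_{\mathcal X}(h-Ph).$$

By Cauchy–Schwarz in the basis $(\Phi_l)$, the first term contributes at most $\sup\|h\|_2\sqrt{\operatorname{rank}P}$, which is negligible. By (T2), the second contributes at most $C(\log(2|\mathcal D|)\,\mathbb E[\mathbf 1_{\mathcal X^c}(1+|X|^2)])^{1/2}$, which is also negligible.

For the third term, convexity lets us take $h\in\pm\mathcal D$. For $\phi,\phi'\in\pm\mathcal D$, the function $\mathbf 1_{\mathcal X}((I-P)(\phi-\phi'))^2$ is bounded by $Cn^{1-c/2}$ and has bounded mean. By Bernstein's inequality, the expected maximum over all pairs of the gap between its empirical and population means is negligible.

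Conditionally on the inputs, $\mathbb G_n$ is Gaussian. So (T1) lets us replace $\mathbb G_n$ by $G$ at negligible cost, and then drop $\mathbf 1_{\mathcal X}$. Lemma A.4 completes the proof, since $\delta$ is arbitrary. ∎

## B Proof of Proposition 4.1: fitting pure noise

### B.1 The neurons

Fix a small $\delta>0$. Choose a continuous, compactly supported $\nu\ge0$ such that
$$\int H(\nu)>1,\qquad E^\gamma N^{1/4}\le(1+\delta)\Lambda_\alpha,\qquad\text{where }E=\int t^\alpha\nu,\quad N=\int\nu .$$
To obtain it, dilate a near-minimizer slightly, truncate it, and approximate it by continuous functions. Let $m=O(L)$ be such that $\nu(j/L)=0$ for $j>m$. Let $u$ have law $\mathsf P=\bigotimes_{j\le m}\mathcal N(0,\nu(j/L))$. Call $u$ *good* if
$$|u|_\alpha^2\le(1+\delta)ET^2\quad\text{and}\quad|u|^2\ge(1-\delta)NL .$$
By Bernstein's inequality, this fails with probability at most $e^{-cL}$.

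Next choose $R_0$, $m_0$ and a finite set $\mathcal A\subset\mathcal B(R_0)\cap\mathbb R^{m_0}$ with $\theta(\mathcal A)\ge(1-\delta)\theta_\alpha R_0^{1/\alpha}$. Let $J$ be the largest integer with $J^\alpha R_0^2\le ET^2/(\alpha-1)$. Then $J\asymp q$ and $m=o(J)$.

Divide the $m_0J$ coordinates after the $m$-th into $m_0$ consecutive blocks of size $J$. To each $(v^1,\dots,v^J)\in\mathcal A^J$, associate the vector $v$ whose $k$-th block is $J^{-1/2}(v_k^1,\dots,v_k^J)$. Let $\mathcal V$ be the set of these vectors. Then $|v|\le R_0$ and $\log|\mathcal V|=O(q)$.

Since $D$ is concave, the increments of $\mathcal G$ on $\mathcal V$ dominate those of $J^{-1/2}\sum_l\mathcal G_l(v^l)$, where the $\mathcal G_l$ are independent copies of $\mathcal G$. By (T1),
$$\theta(\mathcal V)\ge\sqrt J\,\theta(\mathcal A).\tag{6}$$

Let $U$ act on the blocks by independent Haar orthogonal matrices, independent of $u$. Then $|Uv|_\alpha^2\le(m+J)^\alpha R_0^2$. Call $\mathsf a=(u,U)$ an *anchor*, and define
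$$\phi_{\mathsf a,v}(z)=((u+Uv)\cdot z)_+,\qquad\xi_{\mathsf a,v}(z)=\psi((u+Uv)\cdot z).$$
From here until the last step of B.5, $z$ denotes only the first $m+m_0J$ whitened coordinates. For good $u$ and large $n$, each neuron has norm at most
$$\Omega:=\Big((1+2\delta)\frac{\alpha ET^2}{\alpha-1}\Big)^{1/2}.$$

Put $p_0=(2\pi(1-\delta)NL)^{-1/2}$. Let $\bar G$ be the centered Gaussian vector indexed by $\mathcal V$ with covariance $p_0\Gamma$, and let $W=\mathbb E\max_v\bar G_v$. By (4) and (6), $W\to\infty$ and
$$\frac W\Omega\ge(1-C\delta)\frac{\theta_\alpha\,(ET^2/(\alpha-1))^{1/(2\alpha)}}{(2\pi NL)^{1/4}\,\Omega}\ge(1-C\delta)\frac{L^{-\kappa}}{C_\alpha}.\tag{7}$$

### B.2 Different anchors are nearly orthogonal

**Lemma B.1.** *There are $c>0$, real functions $\tilde\xi_{\mathsf a,v}$, and an envelope $\zeta_u(z)\ge\max_v|\tilde\xi_{\mathsf a,v}(z)-\xi_{\mathsf a,v}(z)|$ with the following properties.*

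1. *$\mathbb E_u\zeta_u(z)^2\le1$ for every $z$, and $\mathbb E_Z\mathbb E_u\zeta_u(Z)^2$ is negligible.*
2. *If $\sum_v|A_v(\mathsf a)|\le1$ for every $\mathsf a$, then*
$$\mathbb E_Z\Big(\mathbb E_{\mathsf a}\sum_vA_v(\mathsf a)\,\tilde\xi_{\mathsf a,v}(Z)\Big)^2\le n^{-1-c}.$$

*Proof.* Let $|t|\ge1$, and consider the kernel $\mathbb Ee^{it(u-u')\cdot Z}=e^{-t^2|u-u'|^2/2}$ on $L^2(\mathsf P)$. By (1), its eigenvalues are $e^{-\iota(k)}=\prod_j(1-r_j)r_j^{k_j}$, where $r_j=e^{-\vartheta_j}$ solves $r_j/(1-r_j)^2=t^2\nu(j/L)$. Coordinates with $\nu(j/L)=0$ are omitted.

View these eigenvalues as the law of a random index $k$. For some $c>0$ independent of $t$, we have $\mathbb E\iota\ge\sum_jH(\nu(j/L))\ge(1+2c)L$. The variables $\vartheta_jk_j$ are independent and nonnegative, with second moments $\vartheta_j^2r_j(1+r_j)/(1-r_j)^2\le2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, followed by a Chernoff bound, gives
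$$\Pr(\iota<(1+c)L)\le e^{-c^2L^2/(4m)} .$$
So the eigenvalues above $n^{-1-c}$ have negligible sum, uniformly in $t$. Let $\Pi_t=\Pi_{-t}$ project onto their eigenfunctions.

Apply $\Pi_t$ in the variable $u$, and set
$$\tilde\xi_{\mathsf a,v}(z)=\int\big[(I-\Pi_t)e^{itu\cdot z}\big]\,e^{it\,Uv\cdot z}\,\mu(dt),\qquad\zeta_u(z)=\int\big|\Pi_te^{itu\cdot z}\big|\,|\mu|(dt).$$
The quantity $\mathbb E_u|\Pi_te^{itu\cdot z}|^2$ is at most one, and its mean over $Z$ is the sum of the removed eigenvalues. Minkowski's inequality gives the first property.

For the second, fix $t$ and the coordinates of $Z$ after the $m$-th. The function $u\mapsto\mathbb E_U\sum_vA_v(\mathsf a)e^{it\,Uv\cdot Z}$ is then fixed and bounded by one. Its pairing with $(I-\Pi_t)e^{itu\cdot Z}$ has second moment at most the largest remaining eigenvalue. Apply Minkowski's inequality in $t$. ∎

### B.3 Averages over anchors

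For $I\subset[n]$, let $S_{\mathsf a}^I=n^{-1/2}\sum_{i\in I}g_i\tilde\xi_{\mathsf a}(z_i)\in\mathbb R^{\mathcal V}$. A deterministic family of smooth functions $F_{\mathsf a}:\mathbb R^{\mathcal V}\to\mathbb R$ is *tame* if, for each fixed $l\ge0$, the quantity
$$\sup_{\mathsf a,S}\sum_{v_1,\dots,v_l}|\partial_{v_1}\cdots\partial_{v_l}F_{\mathsf a}(S)|$$
is polylog.

**Lemma B.2.** *For a tame family, $\bar F=\mathbb E_{\mathsf a}F_{\mathsf a}(S^I_{\mathsf a})$ has variance at most $L^C/n$. If every $F_{\mathsf a}$ is odd, then $n\,\mathbb E\bar F^2$ is negligible. Both bounds are uniform in $I$ and over families with common derivative bounds.*

*Proof.* Fix $i\in I$ and write $S'_{\mathsf a}=S_{\mathsf a}^{I\setminus\{i\}}$. By Taylor's formula and the boundedness of $\xi$, the change in $\bar F$ caused by including sample $i$ is
$$\frac{g_i}{\sqrt n}\,\mathbb E_{\mathsf a}\nabla F_{\mathsf a}(S'_{\mathsf a})[\tilde\xi_{\mathsf a}(z_i)]+\frac{g_i^2}{2n}\,\mathbb E_{\mathsf a}\nabla^2F_{\mathsf a}(S'_{\mathsf a})[\xi_{\mathsf a}(z_i),\xi_{\mathsf a}(z_i)]+\mathrm{Rem},$$
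where
$$|\mathrm{Rem}|\le L^C\Big(\frac{g_i^2}n\,\mathbb E_u(\zeta_u+\zeta_u^2)(z_i)+\frac{|g_i|^3}{n^{3/2}}\Big).$$
Here we first replaced $\tilde\xi$ by $\xi$ in the remainder of the first-order expansion, using the bound on second derivatives. We then expanded once more.

The vector $S'_{\mathsf a}$ is independent of $(z_i,g_i)$. By Lemma B.1(2), the first term has second moment at most $L^Cn^{-2-c}$. By Lemma B.1(1), $n^2\,\mathbb E\,\mathrm{Rem}^2$ is negligible. The middle term has second moment at most $L^C/n^2$. Now (T5) proves the variance bound.

Suppose the family is odd. Then $\mathbb E\bar F=0$, by the symmetry $g\mapsto-g$. For fixed $z_i$, the family $S\mapsto\nabla^2F_{\mathsf a}(S)[\xi_{\mathsf a}(z_i),\xi_{\mathsf a}(z_i)]$ is again tame and odd. Its average therefore has mean zero and, by the first part, variance at most $L^C/n$. The middle term thus has second moment at most $L^C/n^3$. A second use of (T5) finishes the proof. ∎

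### B.4 A network that responds linearly to the noise

Let $\lambda=L^3$ and $\rho_v(S)=e^{\lambda S_v}/\sum_{v'}e^{\lambda S_{v'}}$. Let $\Gamma_{\mathsf a}=\mathbb E_Z\,\xi_{\mathsf a}(Z)\xi_{\mathsf a}(Z)^\top$. For good $u$, the density of $u\cdot Z$ is at most $p_0$, so $\Gamma_{\mathsf a}\preceq p_0\Gamma$. Let $G_{\mathsf a}$ be an auxiliary centered Gaussian vector with covariance $p_0\Gamma-\Gamma_{\mathsf a}$. Define
$$F^z_{\mathsf a}(S)=\frac12\,\mathbf 1_{u\text{ good}}\ \mathbb E_{G_{\mathsf a}}\sum_v\big[\rho_v(S+G_{\mathsf a})-\rho_v(-S-G_{\mathsf a})\big]\phi_{\mathsf a,v}(z),\qquad h_0(z)=\mathbb E_{\mathsf a}F^z_{\mathsf a}\big(S_{\mathsf a}^{[n]}\big).$$
Then $h_0$ is a mixture of neurons with total norm at most $\Omega$. The family $F^z$ is odd, and it is tame uniformly over $|z|^2\le L^3$.

Put $Q_{vv'}=\frac\lambda2\,\mathbb E[\rho_v(\bar G)\rho_{v'}(\bar G)]$, and define the deterministic function
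$$M(z)=\sum_{v,v'}Q_{vv'}\,\mathbb E_{\mathsf a}\big[(\phi_{\mathsf a,v}-\phi_{\mathsf a,v'})(\xi_{\mathsf a,v}-\xi_{\mathsf a,v'})(z)\big].$$

**Lemma B.3.** *The quantity $\mathbb E\big[\mathbf 1_{|z_i|^2\le L^3}\,(\sqrt n\,h_0(z_i)-M(z_i)g_i)^2\big]$ is negligible.*

*Proof.* Condition on $z_i=z$, and let $S'_{\mathsf a}$ omit sample $i$. Taylor's formula and Lemma B.1(1) give
$$\sqrt n\,h_0(z)=\sqrt n\,\mathbb E_{\mathsf a}F^z_{\mathsf a}(S'_{\mathsf a})+g_i\,\mathbb E_{\mathsf a}\nabla F^z_{\mathsf a}(S'_{\mathsf a})[\xi_{\mathsf a}(z)]+O\big(L^C(|g_i|\,\mathbb E_u\zeta_u(z)+g_i^2/\sqrt n)\big).$$
The first term is negligible in $L^2$ by the odd case of Lemma B.2. So is the last term, after averaging over $z$. The coefficient of $g_i$ has variance at most $L^C/n$, again by Lemma B.2. It remains to identify its mean.

First replace $\tilde\xi$ by $\xi$ in $S'_{\mathsf a}$. By (T2), the expected $\ell_\infty$ change is at most $L^C(\mathbb E_Z\zeta_u^2)^{1/2}$, which is negligible on average over $u$.

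Given the inputs, $S'_{\mathsf a}+G_{\mathsf a}$ is now Gaussian. By Hoeffding's inequality, the largest entrywise difference between its covariance and $p_0\Gamma$ has expectation at most $L^C/\sqrt n$. Gaussian interpolation bounds the change in the mean of a smooth function by this difference times the supremum of the sum of its absolute second derivatives. We may therefore replace $S'_{\mathsf a}+G_{\mathsf a}$ by $\bar G$ at negligible cost.

Since $\partial_{v'}\rho_v=\lambda\rho_v(\mathbf 1_{v=v'}-\rho_{v'})$ and $\bar G$ is symmetric, the resulting mean is $M(z)$ with the factor $\mathbf 1_{u\text{ good}}$ inserted. The integrand in $M(z)$ is polylog uniformly in $u$, so removing this factor has negligible effect. ∎

Call $z$ *typical* if three conditions hold: $|z|^2\le L^3$; the number $s_z^2=\sum_{j\le m}\nu(j/L)z_j^2$ lies in $[(1-\delta)NL,(1+\delta)NL]$; and each block of $z$ has norm within $J^{1/4}$ of $\sqrt J$. The probability that $Z$ is not typical is negligible.

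**Lemma B.4.** *For large $n$ and all typical $z$, we have $M(z)\ge(1-2\delta)W$.*

*Proof.* Fix $v,v'$ and $U$. Put $d=U(v-v')\cdot z$ and $y_0=Uv'\cdot z$, and let
$$K_d(y)=\big((y+d)_+-y_+\big)\big(\psi(y+d)-\psi(y)\big).$$
Let $p_z$ be the density of $u\cdot z\sim\mathcal N(0,s_z^2)$. The expectation over $u$ in the definition of $M$ is $\int K_d(y)\,p_z(y-y_0)\,dy$.

We have $|p_z(y)-p_z(0)|\le p_z(0)|y|/s_z$. The decay of $\psi'$ gives $\int|K_d(y)||y-y_0|\,dy\le Cd^2(1+|d|+|y_0|)$. The expectation over $u$ is therefore at least
$$p_z(0)\Big(\int K_d-\frac C{\sqrt L}\,d^2(1+|d|+|y_0|)\Big).\tag{8}$$
One-dimensional marginals of a sphere are sub-Gaussian, and $|v|,|v'|\le R_0$. So the error term has mean $o(1)|v-v'|^2$ over $U$.

Next, we have the identity
$$\int(y+a)_+\psi(y)\,dy=\frac1{2\pi}\int\chi(t)t^{-4}\cos(ta)\,dt ,$$
because both sides have second derivative $\psi(a)$ and vanish as $a\to-\infty$. Since $\chi\ge\chi^2$, it follows that
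$$\int K_d=\frac1\pi\int\chi(t)\frac{1-\cos td}{t^4}\,dt\ge\|\psi(\cdot+d)-\psi\|_{L^2(\mathbb R)}^2=:\ell(d)^2 .$$
The function $\ell$ is Lipschitz.

Each block of $U^\top z$ is uniform on a sphere. Rescale the blocks to have independent chi-distributed lengths with $J$ degrees of freedom. This produces a standard Gaussian vector, and couples $d$ with a variable $\tilde d\sim\mathcal N(0,|v-v'|^2)$ such that
$$\mathbb E(d-\tilde d)^2\le CJ^{-1/2}|v-v'|^2 .$$
We have $\mathbb E\ell(\tilde d)^2=D_\chi(|v-v'|^2)\ge c|v-v'|^2$, by concavity and $|v-v'|\le2R_0$. Also $p_z(0)\ge(1-\delta)p_0$. Hence the mean of (8) over $U$ is at least $(1-\delta-o(1))\,p_0D_\chi(|v-v'|^2)$, uniformly in $v,v'$.

Finally, Gaussian integration by parts gives
$$\sum_{v,v'}Q_{vv'}\,p_0D_\chi(|v-v'|^2)=\mathbb E\sum_v\rho_v(\bar G)\bar G_v\ge W-\frac{\log|\mathcal V|}\lambda=W-o(1).$$
Since $Q_{vv'}\ge0$, the lemma follows. ∎

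### B.5 Exact interpolation

*Equalizing the response.* Put $W_1=(1-2\delta)W$. Let $a(z)=W_1/M(z)\in(0,1]$ for typical $z$, and $a(z)=0$ otherwise. With fresh standard Gaussians $g_i'$, define
$$\tilde g_i=a(z_i)g_i+\sqrt{1-a(z_i)^2}\,g_i'.$$
The vector $\tilde g$ is standard Gaussian and independent of the inputs. Build $h_0$ from $\tilde g$, and set $h_1=(\sqrt n/W_1)\,\mathbb E_{g'}h_0$. By (7), this mixture has total norm at most $\sqrt n\,\Omega/W_1\le(1+C\delta)b_n$.

We have $M(z_i)\,\mathbb E_{g'}\tilde g_i=W_1g_i$ at every typical point, and the other points have negligible probability. W.h.p. all samples satisfy $|z_i|^2\le L^3$. Lemma B.3, with Jensen's and Markov's inequalities, shows that the residual $\mathsf r_i=g_i-h_1(z_i)$ has $|\mathsf r|/\sqrt n$ negligible w.h.p.

*Removing the residual.* We show that w.h.p. every $\mathsf r\in\mathbb R^n$ can be fitted with norm at most $L^C|\mathsf r|$. Now let $z$ denote the first $\lceil L^2\rceil$ whitened coordinates. W.h.p., $|z_i|\le2L$ and $|z_i-z_l|^2\ge4L$ for all $i\ne l$. The matrix $\mathsf K=(e^{-|z_i-z_l|^2/2})_{i,l}$ then satisfies $\mathsf K\succeq I/2$.

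Put $A(\omega)=\sum_l(\mathsf K^{-1}\mathsf r)_l\,e^{-i\omega\cdot z_l}$. For a standard Gaussian $\omega$ and every sample index $k$,
$$\mathsf r_k=\mathbb E_\omega\operatorname{Re}\big(A(\omega)e^{i\omega\cdot z_k}\big),\qquad\mathbb E_\omega|A(\omega)|^2=\mathsf r^\top\mathsf K^{-1}\mathsf r\le2|\mathsf r|^2 .$$
For $|y|\le s:=2L|\omega|$, Taylor's formula reads
$$\cos(y+b)=\cos(b-s)-\sin(b-s)(y+s)_+-\int_{-s}^s\cos(t+b)(y-t)_+\,dt .$$
So on the sample, $\cos(\omega\cdot z+b)$ is a mixture of neurons with total norm at most $L^C(1+|\omega|^2)$. By Cauchy–Schwarz in $\omega$, the vector $\mathsf r$ is fitted with total norm at most $L^C|\mathsf r|$.

For our residual this cost is $o(\sqrt n)$. Adding the correction to $h_1$ gives a mixture that equals $g_i$ at every $x_i$ and has total norm at most $(1+C\delta)b_n$. Carathéodory's theorem turns it into a finite network. Since $\delta$ is arbitrary, Proposition 4.1 follows. ∎
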